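# Client Sampling for Federated Learning under the Exact Shared-Bandwidth Round Time: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the clients sampled in a round of federated learning (FL) share a wireless band, the round time is the root of a nonlinear equation in their computation and upload times. Existing sampling designs replace its expectation by a linear function of the sampling probabilities. This paper determines what that replacement costs and how well the exact problem can be solved. With $K$ draws per round, the worst-case approximation ratio of the linearized design is $\big(\frac{1+\sqrt2}{2}+o(1)\big)K$. A change of its coefficients lowers the ratio below $2.59$. The ratio stays at most $4$ against schemes that may correlate their draws, reweight updates, and reallocate bandwidth. We then give a deterministic $(1+\epsilon)$-approximation for the exact problem, running in $2^{\tilde O(\epsilon^{-2})}$ times a polynomial. Finally, we prove that the problem is strongly NP-hard already for $K=4$, so the dependence on $1/\epsilon$ cannot be polynomial unless P = NP. Bandwidth sharing causes this hardness: without it, a fully polynomial approximation scheme exists.

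**Index Terms.** Federated learning, client sampling, bandwidth allocation, wall-clock time, approximation scheme, NP-hardness.

## 1 Introduction

In synchronous FL, a server repeatedly samples a few clients and waits for their model updates. The sampling probabilities affect the training time twice. They set the variance of the aggregated update, and hence the number of rounds. They also set how long each round lasts.

Luo, Xiao, Wang, Huang, and Tassiulas [1] studied this trade-off for clients that share a wireless band. Their server draws $K$ clients independently and divides the band so that all of them finish together. If client $i$ computes for time $\tau_i$ and needs time $t_i$ to upload over the whole band, the round time $T$ solves
$$\sum_{i\text{ sampled}}\frac{t_i}{T-\tau_i}=1.$$
This equation has no usable closed form, so they optimize a linear approximation of $\mathbb E[T]$. The approximation is exact when $K=1$ or when all $\tau_i$ are equal. Outside these cases, we know of no guarantee for the resulting probabilities and no result on the complexity of the exact problem.

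**Key Question:** *How well can the sampling probabilities be optimized when the round time is the actual solution of the bandwidth equation?*

There are three difficulties. (1) The expected round time averages an implicit function over exponentially many cohorts. (2) That function acts like a maximum on computation times and like a sum on upload times, and the two effects overlap. (3) Clients that almost never appear can account for most of the expectation.

Our main results are as follows.

- *Sharp Ratio of the Linearized Design:* The design of [1] has worst-case ratio $\big(\frac{1+\sqrt2}{2}+o(1)\big)K$. It can lose a factor of order $\sqrt K$ even when sampling variance does not dominate the number of rounds (Theorem 1).

- *A Simple Constant-Factor Algorithm:* Replacing $\tau_i$ by $y+K(\tau_i-y)_+$ in that design, and trying each computation time as the threshold $y$, gives a ratio below $2.59$. The result is also within a factor $4$ of every unbiased linear scheme with $K$ draws per round (Theorem 2).

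- *An Efficient Approximation Scheme:* The exact problem can be solved within $1+\epsilon$ in time $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}$ times a fixed polynomial (Theorem 3). Without bandwidth sharing, time polynomial in $1/\epsilon$ suffices (Theorem 4).

- *Hardness Caused by Bandwidth Sharing:* The exact problem is strongly NP-hard for $K=4$. Under the Exponential Time Hypothesis (ETH), time exponential in a power of $1/\epsilon$ is necessary (Theorem 5).

## 2 Related Work

Work on time-aware sampling follows two lines. The first linearizes the expected round time. This is done in [2] for the slowest-client model, in [1] for shared bandwidth, and in [3] for shared bandwidth with Bernoulli participation. The second keeps the exact expected maximum of fixed client delays [4], [5]. Closest to us, Lin and Ding [4] derive optimality conditions and a two-class phase transition, and solve the general sampling problem by multi-start local search. Theorem 4 solves that problem globally, to any accuracy, for each fixed antenna position.

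When the cost is the expected number of participants, variance-optimal sampling is well understood [6], [7]. Correlated draws have also been used to reduce variance [8]. These works do not model a shared band.

Several of our tools are borrowed. Bounding a maximum by a threshold plus a sum of excesses goes back at least to Lai and Robbins [9], and the accompanying factor $e/(e-1)$ is the correlation gap [10]. Our comparison with correlated schemes uses the second-moment method, which [11] applies to pairwise independent events. Guessing a short list of statistics of an optimal solution is an established route to stochastic approximation schemes [12], [13]. Here the task is to find statistics that control the root of the bandwidth equation. Our hardness proof embeds the Motzkin–Straus program [14] in that root.

Section 3 gives the model. Section 4 analyzes the linearized design, Section 5 presents the algorithms, and Section 6 proves hardness. Section 7 concludes.

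## 3 Preliminaries and System Model

### 3.1 Round Time over a Shared Band

There are $N$ clients. Client $i$ has computation time $\tau_i\ge0$ and full-band upload time $t_i\ge0$, which is written $t_i/f_{\rm tot}$ in [1]. We assume $h_i:=\tau_i+t_i>0$. A *cohort* $S$ is a multiset of clients. As in [1], sums over $S$ count multiplicities. Put $M(S)=\max_{i\in S}\tau_i$ and $Z(S)=\sum_{i\in S}t_i$. The round time is
$$T(S)=\inf\Big\{x>M(S):\ \sum_{i\in S}\frac{t_i}{x-\tau_i}\le1\Big\},\qquad T(\emptyset)=0.\tag{1}$$
For positive upload times this is the root of the bandwidth equation. Zero upload times are its continuous extension, by part (d) below.

**Lemma 1 (Round Time).**

(a) $T$ is nondecreasing in $S$ and in every parameter. It scales with the unit of time. Adding $s$ to all computation times of a nonempty cohort adds $s$ to $T$. Entries with equal computation times can be merged by adding their upload times.

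(b) $\max\{M,Z,\max_{i\in S}h_i\}\le T\le M+Z$.

(c) $T(S\uplus S')\le T(S)+T(S')$.

(d) If the upload times in $S$ increase by a total of $\Delta$, the new round time is at most $T+\Delta+\sqrt{\Delta T}$. For $0<\epsilon\le3/4$, this is at most $(1+\epsilon)T+\Delta/\epsilon$.

*Proof.* Parts (a) and (b) follow directly from (1). For $x>\tau_i$ and $s\ge0$,
$$\frac{t_i}{x+s-\tau_i}\le\frac{x}{x+s}\cdot\frac{t_i}{x-\tau_i}.\tag{2}$$
Take $x>T(S)$ and $x'>T(S')$. At time $x+x'$, the two cohorts contribute at most $x/(x+x')$ and $x'/(x+x')$ to the sum in (1). This proves (c).

For (d), take $\Delta>0$, $x>T(S)$, and $s=\Delta+\sqrt{\Delta x}$. At time $x+s$ the new sum is at most $x/(x+s)+\Delta/s$. This is at most $1$ because $s^2\ge\Delta(x+s)$. Finally, $\sqrt{\Delta T}\le\epsilon T+\Delta/(4\epsilon)$. ∎

### 3.2 Client Sampling Model

The cohort consists of $K$ independent draws from a probability vector $\boldsymbol q$ with positive entries. Write $C(\boldsymbol q)=\mathbb E[T(S)]$. Since $M\le y+\sum_{i\in S}(\tau_i-y)_+$, Lemma 1(b) gives
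$$C(\boldsymbol q)\le y+K\sum_iq_i\big[(\tau_i-y)_++t_i\big]\qquad\text{for all }y\ge0.\tag{3}$$

**Lemma 2 (Hitting a Set).** Let $P$ be the probability that $S$ meets a given set of clients, and let $D$ be the expected number of draws in that set. Then
$$\min\{1,D\}\le\frac{e}{e-1}P\qquad\text{and}\qquad(1-P)D\le P.$$

*Proof.* We have $1-P=(1-D/K)^K\le e^{-D}$. Now use $1-e^{-D}\ge(1-1/e)\min\{1,D\}$ and $e^{-D}\le1/(1+D)$. ∎

### 3.3 Problem Formulation

Following [1], we model the number of rounds as proportional to
$$V(\boldsymbol q)=\beta+\sum_i\frac{a_i^2}{Kq_i}.$$
Here $a_i=p_iG_i>0$ is the product of client $i$'s data weight and gradient bound, and $\beta\ge0$ is the ratio called $\beta/\alpha$ in [1]. We take this expression as given. The exact sampling problem is
$$\textbf{P1:}\qquad J^*=\min_{\boldsymbol q}J(\boldsymbol q),\qquad J(\boldsymbol q)=C(\boldsymbol q)\,V(\boldsymbol q).$$

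For complexity statements, $\tau_i,t_i,a_i^2,\beta$ are rational, and "polynomial" means polynomial in $K$ and the input length.

We have $h_{\min}\le C\le Kh_{\max}$, and $V$ diverges at the boundary of the simplex. Hence a minimizer $\boldsymbol q^*$ exists. Comparing it with the uniform vector gives
$$q_i^*\ge q_{\min}:=\frac{h_{\min}\min_ja_j^2}{K^2h_{\max}V(1/N,\dots,1/N)}.\tag{4}$$

## 4 Approximation Ratio of the Linearized Design

We first solve the problem for an arbitrary linear round time. We then compare the choice made in [1] with the optimum of P1.

### 4.1 Linear Round Times

For positive coefficients $\boldsymbol c$, consider
$$\textbf{P2}(\boldsymbol c)\textbf{:}\qquad\min_{\boldsymbol q}\ (\boldsymbol c\cdot\boldsymbol q)\,V(\boldsymbol q).$$
The next lemma extends the square-root rule that [1] gives for $\beta=0$.

**Lemma 3.** The unique solution of P2$(\boldsymbol c)$ is $q_i\propto a_i/\sqrt{c_i-\nu}$, where $\nu\in[0,\min_ic_i)$ is the unique root of
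$$\nu\Big(\sum_i\frac{a_i}{\sqrt{c_i-\nu}}\Big)^2=K\beta.\tag{5}$$
At this solution,
$$\frac{a_i^2}{Kq_i^2}=\frac{V(\boldsymbol q)}{\boldsymbol c\cdot\boldsymbol q}\,c_i-\beta.\tag{6}$$

*Proof.* A minimizer exists and is interior. At a minimizer, $c_iV-(\boldsymbol c\cdot\boldsymbol q)a_i^2/(Kq_i^2)$ does not depend on $i$. Averaging over $\boldsymbol q$ shows that its value is $\beta\,\boldsymbol c\cdot\boldsymbol q$, which is (6). Setting $\nu=\beta\,\boldsymbol c\cdot\boldsymbol q/V$ and using $\sum_iq_i=1$ gives (5). The left side of (5) increases strictly from $0$ to $\infty$. ∎

### 4.2 The Worst Case

The design of [1] is the solution $\tilde{\boldsymbol q}$ of P2$(\boldsymbol c)$ with $c_i=\tau_i+Kt_i$. Let $\mathcal R_K$ be the supremum of $J(\tilde{\boldsymbol q})/J^*$ over all instances with $K\ge2$ draws.

**Theorem 1 (Cost of Linearization).**

(a) $\mathcal R_K\ge K$, and $\mathcal R_K=\big(\frac{1+\sqrt2}{2}+o(1)\big)K$ as $K\to\infty$.

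(b) If $\beta>0$, then $J(\tilde{\boldsymbol q})/J^*\le2\sqrt K+2+2V(\tilde{\boldsymbol q})/\beta$. Some instances with $V(\tilde{\boldsymbol q})\le3\beta$ have ratio at least $\sqrt K/8$.

*Proof.* Rescale so that $\boldsymbol c\cdot\tilde{\boldsymbol q}=V(\tilde{\boldsymbol q})=1$. Write $C^*=C(\boldsymbol q^*)$ and $V^*=V(\boldsymbol q^*)$. By (6), $\beta<\min_ic_i\le1$ and
$$V^*=\beta+\sum_i\frac{\tilde q_i^2(c_i-\beta)}{q_i^*}.\tag{7}$$
By Lemma 1(b), both $\sum_iq_i^*\tau_i$ and $K\sum_iq_i^*t_i$ are at most $C^*$. Thus $\boldsymbol c\cdot\boldsymbol q^*\le2C^*$, which gives $J^*\ge1/2$ and $\beta\le2C^*$. With $A_y=\sum_i\tilde q_i(\tau_i-y)_+$, inequality (3) yields
$$J(\tilde{\boldsymbol q})\le y+KA_y+1.\tag{8}$$

*Upper bound in (b).* Take $y=2C^*$. Under $\boldsymbol q^*$, Markov's inequality gives $\Pr(M>x)\le1/2$ for $x\ge y$. By Lemma 2,
$$K\sum_iq_i^*(\tau_i-y)_+\le2\int_y^\infty\Pr(M>x)\,dx\le2C^*.$$
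Since $(\tau_i-y)_+\le c_i-\beta$, Cauchy–Schwarz and (7) give $A_y^2\le2C^*V^*/K$. Dividing (8) by $J^*$ gives
$$\frac{J(\tilde{\boldsymbol q})}{J^*}\le\frac2{V^*}+\sqrt{\frac{2K}{J^*}}+\frac1{J^*}\le\frac2\beta+2\sqrt K+2.$$

*Upper bound in (a).* If $\beta\ge K^{-1/2}$, the last bound is $O(\sqrt K)$. Otherwise, write $c_i-\beta=(\tau_i-\beta)_++e_i$, where $0\le e_i\le Kt_i$. Put $A=A_\beta$ and $B=\sum_i\tilde q_ie_i$, so that $A+B=1-\beta$. Applying Cauchy–Schwarz to the two parts of (7) gives $J^*\ge A^2+B^2$. Then (8) with $y=\beta$ gives
$$\frac{J(\tilde{\boldsymbol q})}{J^*}\le\frac{K}{1-\beta}\cdot\frac{A(A+B)}{A^2+B^2}+4\le\frac{1+\sqrt2}{2}\cdot\frac{K}{1-K^{-1/2}}+4.$$

*Lower bounds in (a).* Take $\beta=0$ and three clients with $(\tau_i,t_i,a_i)$ equal to
$$(1,\,0,\,1),\qquad(0,\,K^{-1/2},\,\theta K^{-1/4}),\qquad(\delta^4,\,0,\,\delta).$$
Let $\delta\to0$. By Lemma 3, $\tilde q_1\to0$ and $V(\tilde{\boldsymbol q})=(1+\theta+\delta^3)/(K\tilde q_1)$. Also $C(\tilde{\boldsymbol q})\ge1-(1-\tilde q_1)^K$. Hence $\liminf J(\tilde{\boldsymbol q})\ge1+\theta$.

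Now take $\boldsymbol q=(1-K^{-1/2}-\delta,\ K^{-1/2},\ \delta)$. Here $T\le\max\{1,Z\}$, and $Z$ has mean $1$ and variance at most $K^{-1/2}$. Therefore
$$\limsup_{\delta\to0}KJ^*\le(1+K^{-1/4})\Big(\frac1{1-K^{-1/2}}+\theta^2\Big).$$
The choice $\theta=\sqrt2-1$ gives $(1+\theta)/(1+\theta^2)=(1+\sqrt2)/2$. If the second client is deleted, then $\liminf J(\tilde{\boldsymbol q})\ge1$ while $J(1-\delta,\delta)\to1/K$. So $\mathcal R_K\ge K$.

*Lower bound in (b).* Take two clients with $\boldsymbol\tau=(1,K)$ and $\boldsymbol t=0$. Set $\beta=2/3$, $\tilde q_2=K^{-3/2}$, and $a_i^2=K\tilde q_i^2(\tau_i-\beta)$. Lemma 3 with $\nu=\beta$ confirms that $\tilde{\boldsymbol q}$ is the linearized design. We have $1\le V(\tilde{\boldsymbol q})\le2$ and $C(\tilde{\boldsymbol q})\ge K(1-e^{-1/\sqrt K})\ge\sqrt K/2$. The vector with $q_2=K^{-2}$ has $C\le2$ and $V\le2$. ∎

**Remark:** The linearization charges a rare straggler $\tau_i/K$ per appearance, although the round waits for all of $\tau_i$. In the two-client example of part (a), the linearized design is, in the limit, at least $K/2$ times slower than uniform sampling.

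## 5 Client Sampling Algorithms

We first repair the linear coefficients. We then approximate P1 to arbitrary accuracy.

### 5.1 A Constant-Factor Algorithm

> **Algorithm 1: Threshold Sampling**
> 1. For each $y\in\{\tau_1,\dots,\tau_N\}$, set $c_i(y)=y+K(\tau_i-y)_++Kt_i$.
> 2. Solve P2$(\boldsymbol c(y))$ through the scalar equation (5).
> 3. Return the solution $\hat{\boldsymbol q}$ with the smallest P2 value.

We also compare this algorithm with a class of schemes much larger than that of P1. A *general scheme* draws counts $n_i$ with $\sum_in_i=K$, together with square-integrable weights $u_i$. Their joint law is arbitrary, except that $\mathbb E u_i=1$ and $u_i=0$ whenever $n_i=0$. Each draw returns an independent update. The updates of client $i$ have mean $\mu_i$ and second moment at most $a_i^2$. The server estimates $\sum_i\mu_i$ by $\sum_iu_i\bar g_i$, where $\bar g_i$ is the average of the updates received from client $i$.

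Let $V'$ be $\beta$ plus the largest mean squared error over all such update laws, in all dimensions. Let $C'$ be the expected round time under any bandwidth policy, including one that reallocates the band during a round. We use only that a round lasts at least $\max\{M,Z\}$. The proof below shows that $V'=V(\boldsymbol q)$ for the sampling and aggregation of [1], so $C'V'$ extends the objective of P1.

**Theorem 2 (Threshold Sampling).**

(a) $J(\hat{\boldsymbol q})\le\big(1+\frac e{e-1}\big)J^*<2.59\,J^*$.

(b) $J(\hat{\boldsymbol q})\le4\,C'V'$ for every general scheme.

*Proof.* Put $D(x)=K\sum_{i:\tau_i>x}q_i$. The quantity $y+\int_y^\infty D$ is minimized at the first $y\ge0$ with $D(y)<1$, which is one of the $\tau_j$. Hence
$$U(\boldsymbol q):=\min_y\boldsymbol c(y)\cdot\boldsymbol q=K\sum_iq_it_i+\int_0^\infty\min\{1,D(x)\}\,dx.\tag{9}$$
Algorithm 1 minimizes $UV$, and $C\le U$ by (3). So $J(\hat{\boldsymbol q})\le U(\boldsymbol q)V(\boldsymbol q)$ for every $\boldsymbol q$. Lemma 2 gives $U\le\mathbb EZ+\frac e{e-1}\mathbb EM$, which proves (a).

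For (b), let $\Gamma$ be the covariance matrix of the weights, and let $r_i=\mathbb E[u_i^2/n_i]$ with $0/0=0$. Suppose the means have Gram matrix $G$ and the updates have variances $s_i$. The error is then $\langle\Gamma,G\rangle+\sum_ir_is_i$. The constraints are $G\succeq0$, $s_i\ge0$, and $G_{ii}+s_i\le a_i^2$. They are strictly feasible, so semidefinite duality gives
$$V'-\beta=\min\Big\{\sum_ia_i^2\xi_i:\ \operatorname{diag}(\boldsymbol\xi)\succeq\Gamma,\ \ \xi_i\ge r_i\Big\}.$$
For independent draws with $u_i=n_i/(Kq_i)$, we have $r_i=1/(Kq_i)$ and $\Gamma\preceq\operatorname{diag}(\boldsymbol r)$. Thus $V'=V(\boldsymbol q)$ in that case.

For a general scheme, take an optimal $\boldsymbol\xi$ and put $d_i=1/\xi_i$. Cauchy–Schwarz gives $1\le r_i\,\mathbb En_i$. Hence $0<d_i\le\mathbb En_i$ and $\sum_id_i\le K$.

Let $D_0(x)=\sum_{i:\tau_i>x}d_i$, and let $P(x)=\Pr(M>x)$ under the scheme. The variable $\sum_{i:\tau_i>x}d_iu_i$ has mean $D_0$ and variance at most $D_0$, and it vanishes unless $M>x$. Therefore $D_0^2\le P\,(D_0^2+D_0)$, which gives $(1-P)D_0\le P$.

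Choose one client $j$ at random, with probability $\mathbb En_j/K$. Define $K\boldsymbol q$ by adding $K-\sum_id_i$ to the $j$th entry of $\boldsymbol d$. Then $V(\boldsymbol q)\le V'$ for every $j$. Averaged over $j$, the first term of (9) is at most $2\mathbb EZ$. Since $\Pr(\tau_j>x)\le P(x)$, the averaged integrand is at most
$$P+(1-P)\min\{1,D_0\}\le2P.$$
So some $j$ gives $U(\boldsymbol q)\le2\mathbb EZ+2\mathbb EM\le4C'$. ∎

### 5.2 An Approximation Scheme for Problem P1

Let $\epsilon\le1/4$, with $1/\epsilon$ an integer. We first show how to evaluate a candidate. We then show that a list of statistics, whose length depends only on $\epsilon$, controls $C$.

#### 5.2.1 Evaluating the Expected Round Time

**Lemma 4.** For rational $\boldsymbol q$, one can compute $C(\boldsymbol q)$ within a factor $1+\epsilon$ in either direction, in time polynomial in the input and $1/\epsilon$.

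*Proof.* Let $\bar b_i(x)$ be $t_i/(x-\tau_i)$ rounded up to a multiple of $\epsilon/K$, with $\bar b_i(x)=\infty$ for $x\le\tau_i$. Let $\bar T$ be the first point of the grid $h_{\min}(1+\epsilon)^k$, $k\ge0$, at which $\sum_{i\in S}\bar b_i(x)\le1+\epsilon$.

Every grid point above $T$ satisfies this condition, so $\bar T\le(1+\epsilon)T$. By (2), $T\le(1+\epsilon)\bar T$.

The condition is monotone in $x$. At a grid point, $\Pr(\bar T\le x)$ is therefore the probability that $K$ independent nonnegative integers sum to at most $(1+\epsilon)K/\epsilon$. Convolution computes this probability. Only polynomially many grid points lie below $(1+\epsilon)Kh_{\max}$, so we can compute $\mathbb E\bar T$. ∎

#### 5.2.2 Statistics That Control the Round Time

Fix a unit of time. Call a client *slow* if $h_i>1/\epsilon$. For every other client, round $\tau_i$ up to the grid $\epsilon(1+\epsilon)^k$, $k\ge0$. There are $m=O(\epsilon^{-1}\log(1/\epsilon))$ possible values.

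Put $\delta=\epsilon^4/m$. A non-slow client is *light* if $t_i\le\delta$, and *heavy* otherwise. Round each heavy upload time up to the grid $\delta(1+\epsilon)^k$. Group light clients into classes by rounded computation time, and heavy clients by both rounded parameters. There are $m'=O(\epsilon^{-2}\log^2(1/\epsilon))$ possible classes in all. Put $\eta=\epsilon^2/m'$.

Our statistics are the following linear functions of $\boldsymbol q$:
$$H=K\sum_{i\text{ slow}}q_ih_i,\qquad D_k=K\sum_{i\in k}q_i\ \ \text{(each class }k),\qquad z_k=K\sum_{i\in k}q_it_i\ \ \text{(each light class }k).$$
A star denotes the value at $\boldsymbol q^*$. A class is *saturated* if it is light and $D_k^*\ge1/\eta$.

**Lemma 5 (Comparison).** Suppose $C(\boldsymbol q^*)\le1$. Then $H^*\le4/3$. Suppose also that $\boldsymbol q$ satisfies

- $H\le H^*+\eta$,
- $z_k\le z_k^*+\eta$ for every light class, and
- $D_k\le D_k^*+\eta$ for every unsaturated class.

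Then $C(\boldsymbol q)\le C(\boldsymbol q^*)+14\epsilon$.

*Proof.* We separate the slow clients, couple the remaining draws, and then compare the light loads.

*Step 1: Slow clients.* Let $C^\circ$ be the expected round time after the slow draws are deleted. Lemma 1(c) gives $C(\boldsymbol q)\le C^\circ(\boldsymbol q)+H$.

Under $\boldsymbol q^*$, let $\mathcal E$ be the event that some draw is slow. By Markov's inequality, $\Pr(\mathcal E)\le\epsilon$. Apply Lemma 2 to the slow clients with $h_i>x$ and integrate over $x\ge0$. This gives $(1-\epsilon)H^*\le\mathbb E[T;\mathcal E]$.

Redrawing each slow draw among the non-slow clients produces the law of the cohort conditioned on $\mathcal E^c$. Hence $\mathbb E[T\mid\mathcal E^c]\ge C^\circ(\boldsymbol q^*)$. Together these bounds give
$$C^\circ(\boldsymbol q^*)+H^*\le\frac{C(\boldsymbol q^*)}{1-\epsilon}\le C(\boldsymbol q^*)+\frac43\epsilon.\tag{10}$$

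*Step 2: Coupling.* Let $T'$ be the round time with rounded parameters. On cohorts without slow clients, $T\le T'\le(1+\epsilon)T+\epsilon$. A single non-slow client has $T'\le2/\epsilon$.

Label a draw by its class if that class is unsaturated, and give all other draws one common label. Pair the $K$ draws from $\boldsymbol q$ with the $K$ draws from $\boldsymbol q^*$, using independent maximal couplings of the labels.

Form $S_1$ from the non-slow $\boldsymbol q$-draws by deleting each draw that lies in an unsaturated class and whose partner has a different label. The expected number deleted is at most $m'\eta=\epsilon^2$. By Lemma 1(c),
$$C^\circ(\boldsymbol q)\le\mathbb ET'(S_1)+2\epsilon.\tag{11}$$

Form $S_2$ from the non-slow $\boldsymbol q^*$-draws by adding one entry for each saturated class that they miss. The added entry has that class's computation time and zero upload time. A saturated class is missed with probability at most $e^{-1/\eta}\le\eta$. Therefore
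$$\mathbb ET'(S_2)\le(1+\epsilon)C^\circ(\boldsymbol q^*)+3\epsilon.\tag{12}$$

*Step 3: Light loads.* Every heavy class occurs at least as often in $S_2$ as in $S_1$. Every light class that occurs in $S_1$ also occurs in $S_2$.

Let $Z_k$ and $Z_k^*$ be the total upload times of light class $k$ in the two original cohorts, and put $\Delta=\sum_k(Z_k-Z_k^*)_+$. Merge each light class into one entry. Increasing the upload times of $S_2$ by a total of at most $\Delta$ then makes it dominate $S_1$ entry by entry. By Lemma 1(d),
$$T'(S_1)\le(1+\epsilon)T'(S_2)+\Delta/\epsilon.\tag{13}$$

We have $\operatorname{Var}Z_k\le\delta z_k$ and $\operatorname{Var}Z_k^*\le\delta z_k^*$. Also $\sum_kz_k^*\le1$ and $\sum_kz_k\le2$. Hence
$$\mathbb E\Delta\le\sum_k\Big(\eta+\sqrt{\delta z_k}+\sqrt{\delta z_k^*}\Big)\le m\eta+3\sqrt{m\delta}\le4\epsilon^2.$$
Inequalities (11)–(13) now give $C^\circ(\boldsymbol q)\le C^\circ(\boldsymbol q^*)+12\epsilon$. Add $H\le H^*+\eta$ and apply (10). ∎

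#### 5.2.3 Optimization Algorithm

> **Algorithm 2: Near-Optimal Sampling for the Exact Round Time**
> 1. Try each power of two in $[h_{\min},2Kh_{\max}]$ as the unit of time, and form the classes.
> 2. Try each assignment of caps to the statistics $H,D_k,z_k$. A cap is either $\infty$ or a multiple of $\eta$ in $[0,1/\delta+1/\eta]$.
> 3. Minimize $V(\boldsymbol q)$ within a factor $1+\epsilon$, subject to the caps and $q_i\ge q_{\min}$. Skip infeasible assignments.
> 4. Evaluate all candidates by Lemma 4 and return the best.

**Theorem 3 (Efficient Approximation Scheme).** Algorithm 2 returns $\boldsymbol q$ with $J(\boldsymbol q)\le(1+O(\epsilon))J^*$. Its running time is $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}$ times a polynomial whose degree does not depend on $\epsilon$.

*Proof.* There are at most $2m'+1$ statistics, each with $\epsilon^{-O(1)}$ possible caps. This gives the stated number of trials. In Step 3, replace $1/q_i$ by its piecewise linear interpolant on a geometric grid of ratio $1+\epsilon$. This changes $V$ by a factor of at most $1+\epsilon$ and leaves a linear program of polynomial size.

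In one of the units tried, $1/2\le C(\boldsymbol q^*)\le1$. In that unit, $H^*\le4/3$ and $z_k^*\le1$. Heavy classes have $D_k^*\le1/\delta$, and unsaturated light classes have $D_k^*<1/\eta$. So one trial rounds each of these values up to a multiple of $\eta$ and leaves the counts of saturated classes uncapped.

By (4), $\boldsymbol q^*$ is feasible in this trial. Its candidate therefore has $V\le(1+\epsilon)V(\boldsymbol q^*)$. By Lemma 5, it also has $C\le(1+28\epsilon)C(\boldsymbol q^*)$. Step 4 loses a further factor of at most $(1+\epsilon)^2$. ∎

### 5.3 Networks without Bandwidth Sharing

If each client has its own channel, its upload delay can be absorbed into $\tau_i$. This is the model of [2], [4], and it corresponds to $\boldsymbol t=0$.

**Theorem 4.** If $\boldsymbol t=0$, then P1 can be solved within $1+O(\epsilon)$ in time polynomial in the input and $1/\epsilon$.

*Proof.* Sort the clients by $\tau_i$. With $\tau_0=0$ and $Q_j=\sum_{i\ge j}q_i$,
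$$C=\sum_j(\tau_j-\tau_{j-1})\big[1-(1-Q_j)^K\big],\qquad V=\beta+\sum_j\frac{a_j^2}{K(Q_j-Q_{j+1})}.$$
Put $\gamma=1+\epsilon/N$. Starting from $Q'_{N+1}=0$, let $Q'_j$ be $Q'_{j+1}+q_j^*$ rounded up to an integer power of $\gamma$. Then $Q_j^*\le Q'_j\le\gamma^NQ_j^*$.

Dividing by $Q'_1$ gives a probability vector whose tail sums are powers of $\gamma$. It satisfies $q_j\ge\gamma^{-N}q_j^*$ and $Q_j\le\gamma^NQ_j^*$. By concavity of $1-(1-Q)^K$, its objective is at most $e^{2\epsilon}J^*$. By (4), only polynomially many powers of $\gamma$ are needed.

For fixed $\lambda$, minimizing $\lambda C+V/\lambda$ over such vectors is a shortest-path problem with states $(j,Q_j)$. Finally, $2\sqrt{CV}=\min_\lambda(\lambda C+V/\lambda)$. It suffices to try $\lambda$ on a geometric grid of ratio $1+\epsilon$ covering the possible values of $\sqrt{V/C}$. This grid also has polynomial size by (4). ∎

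## 6 Hardness under Bandwidth Sharing

Problem P1 is easy when $\boldsymbol t=0$, by Theorem 4. It is also easy when all $\tau_i$ are equal, by Lemma 3. We now show that the overlap of the two kinds of delay rules out a common extension of these results.

We use two published facts about the independence number $\alpha(G)$ of an $n$-vertex graph $G$.

- If $A_G$ is the adjacency matrix, the minimum of $\boldsymbol w^\top(I+A_G)\boldsymbol w$ over probability vectors is $1/\alpha(G)$. It is attained by the uniform law on any maximum independent set [14].
- Computing $\alpha(G)$ is NP-hard, and under ETH it cannot be done in time $2^{o(n)}$ [15].

**Theorem 5 (Strong NP-Hardness).** For $K=4$, Problem P1 is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP. There is a constant $c_0>0$ such that, under ETH, no $(1+\epsilon)$-approximation runs in $2^{\epsilon^{-c_0}}$ times a polynomial.

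*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$. We build an instance in which $V$ pins down all probabilities except those of a set of vertex clients. On these clients, the first-order term of $C$ is the Motzkin–Straus form.

Let $\omega>0$ be the reciprocal of a sufficiently large polynomial in $n$. The notation $O_n(\cdot)$ hides polynomial factors in $n$ that do not depend on $\omega$.

*Step 1: The clients.* Let $G'$ consist of two disjoint copies of $G$, on the vertices $\pm1,\dots,\pm n$. Give them the labels
$$x_{\pm i}=\pm(4n^3+2ni^2+i).$$
For positive $i,j$, the sum $x_i+x_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. Sums of labels of equal sign exceed $8n^3$ in absolute value, and sums of labels of opposite sign are smaller than this. So there is a function $\phi:\mathbb Z\to\{0,1\}$ with
$$\phi(x_i+x_j)=(I+A_{G'})_{ij}\qquad\text{for all vertices }i,j\text{ of }G'.$$
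All these sums lie in $[-L,L]$, where $L=14n^3$. On the integers in this interval, define a probability law $\pi$ by
$$W\pi_z=4+\phi(z+1)-2\phi(z)+\phi(z-1)\ \ge2,$$
where $W$ is the normalizing constant. The instance has the following clients.

| Client | $\tau$ | $t$ | $a^2/K$ |
|---|---|---|---|
| Vertex $i$ of $G'$ | $1+\omega y_i$ | $1+\omega(x_i-y_i/5)$ | $\omega^4$ |
| Straggler $z\in\{-L,\dots,L\}$ | $6+\omega z$ | $0$ | $A\pi_z^2$ |
| One large uploader | $1$ | $3$ | $B$ |

We choose the absolute constants $A,B,\beta$ in Step 3, and the numbers $y_i=O_n(1)$ in Step 4.

Describe $\boldsymbol q$ by the total straggler probability $s$, the uploader probability $b$, the conditional law $\boldsymbol\rho$ on stragglers, and the conditional law $\boldsymbol w$ on vertices.

*Step 2: Expansion of the round time.* Consider a nonempty cohort with $k$ vertex draws, $l$ uploader draws, and no stragglers. Put $\Lambda=k+3l$. Its bandwidth shares $f_i=t_i/(T-\tau_i)$ sum to $1$, so $T=Z+\sum_if_i\tau_i$. In particular $T=1+\Lambda+O_n(\omega)$, and each vertex draw has share $1/\Lambda+O_n(\omega)$. Substituting these shares back gives
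$$T=1+\Lambda+\omega\sum_{\text{vertex draws }i}\Big[x_i+y_i\Big(\frac1\Lambda-\frac15\Big)\Big]+O_n(\omega^2).\tag{14}$$

Adding stragglers replaces $T$ by the maximum of $T$ and their computation times. At $\omega=0$, these two quantities tie only when $\Lambda=5$. With four draws, this means exactly one straggler $z$, one uploader, and two vertex draws $i,j$. In that case
$$T=6+\omega\max\{z,\ x_i+x_j\}+O_n(\omega^2).\tag{15}$$
Every other cohort has its time given either by (14) or by its slowest straggler. Averaging over cohorts, uniformly in $\boldsymbol q$,
$$C(\boldsymbol q)=C_0(s,b)+\omega C_1(s,b,\boldsymbol\rho,\boldsymbol w)+O_n(\omega^2).\tag{16}$$
Here $C_1$ is $O_n(1)$ and has an $O_n(1)$ Lipschitz constant in the $\ell_1$ norm.

The polynomial $C_0$ does not depend on $G$. At $\omega=0$, four vertex draws take time $5$, and every other cohort takes at least $6$. Replacing one of four vertex draws by a straggler gives time $6$, and replacing it by the uploader gives time $7$. Thus
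$$C_0(0,0)=5,\qquad\nabla C_0(0,0)=(4,8),\qquad C_0\ge5+s+b.\tag{17}$$

*Step 3: Pinning the other probabilities.* For a small rational constant $\sigma>0$, put $\bar C=C_0(\sigma,\sigma)$ and $(g_1,g_2)=\nabla C_0(\sigma,\sigma)/\bar C$. Choose
$$A=g_1\sigma^2,\qquad B=g_2\sigma^2,\qquad\beta=1-(g_1+g_2)\sigma.$$
Then $v(s,b)=\beta+A/s+B/b$ satisfies $v(\sigma,\sigma)=1$, and $(\sigma,\sigma)$ is a stationary point of $C_0v$. We claim that it is a strict global minimum with quadratic growth.

Let $F_\sigma(u_1,u_2)$ be $(C_0v-5)/\sigma$ evaluated at $(s,b)=(\sigma u_1,\sigma u_2)$. As $\sigma\to0$, it converges in $C^2$ on the box $[1/60,60]^2$ to
$$4(u_1+1/u_1-1)+8(u_2+1/u_2-1).$$
So for small $\sigma$, $F_\sigma$ is strongly convex on the box, and its minimum there is $F_\sigma(1,1)\le13$. For small $\sigma$, (17) also gives, on the whole domain,
$$F_\sigma\ge\beta(u_1+u_2)+\frac{5g_1}{u_1}+\frac{5g_2}{u_2}-5(g_1+g_2)\ge\frac12\Big(u_1+u_2+\frac1{u_1}+\frac1{u_2}\Big)-13.$$
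This is at least $17$ outside the box, which proves the claim.

By Cauchy–Schwarz, $\sum_z\pi_z^2/\rho_z\ge1+\|\boldsymbol\rho-\boldsymbol\pi\|_1^2$. Hence $V\ge v+A\|\boldsymbol\rho-\boldsymbol\pi\|_1^2$. Once $\sigma$ is fixed, there is therefore an absolute constant $c>0$ such that
$$C_0(s,b)\,V(\boldsymbol q)\ge\bar C+c\Delta^2,\qquad\Delta:=|s-\sigma|+|b-\sigma|+\|\boldsymbol\rho-\boldsymbol\pi\|_1.\tag{18}$$

*Step 4: Encoding the graph.* Put $\psi(x)=\sum_z\pi_z\max\{z,x\}$. By (14) and (15),
$$\Phi(\boldsymbol w):=C_1(\sigma,\sigma,\boldsymbol\pi,\boldsymbol w)=\kappa_0+\sum_iw_i(\kappa_1x_i+\kappa_2y_i)+\kappa_3\sum_{i,j}w_iw_j\,\psi(x_i+x_j).$$
The term $\kappa_0$ comes from cohorts whose time is set by a straggler. The coefficients $\kappa_1,\kappa_2$ come from cohorts governed by (14), and they depend only on $\sigma$. The tied cohorts have probability $\kappa_3=12\sigma^2(1-2\sigma)^2$.

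With probability $1-O(\sigma)$, all four draws are vertices. So $\kappa_2=4(\frac14-\frac15)+O(\sigma)$. Fix $\sigma$ small enough that Step 3 applies and $\kappa_2>0$.

The second difference of $\psi$ at an integer $z\in[-L,L]$ is $\pi_z$. By the definition of $\pi$, there are integers $\ell_0,\ell_1=O_n(1)$ such that
$$W\psi(z)=2z^2+\phi(z)+\ell_1z+\ell_0\qquad\text{for all integers }|z|\le L.$$
It follows that
$$W\sum_{i,j}w_iw_j\psi(x_i+x_j)=\boldsymbol w^\top(I+A_{G'})\boldsymbol w+4\Big(\sum_iw_ix_i\Big)^2+\sum_iw_i(4x_i^2+2\ell_1x_i)+\ell_0.$$
Choose $y_i$ to cancel the linear terms:
$$\kappa_2y_i=-\kappa_1x_i-\frac{\kappa_3}{W}(4x_i^2+2\ell_1x_i).$$
With $\kappa=\kappa_0+\kappa_3\ell_0/W$, we obtain
$$\Phi(\boldsymbol w)=\kappa+\frac{\kappa_3}{W}\Big[\boldsymbol w^\top(I+A_{G'})\boldsymbol w+4\Big(\sum_iw_ix_i\Big)^2\Big].$$
The bracket is at least $1/\alpha(G')=1/(2\alpha(G))$. Equality holds for the uniform law on both copies of a maximum independent set of $G$, because its labels sum to zero.

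*Step 5: The optimal value.* By (16) and the Lipschitz bounds,
$$\frac{C(\boldsymbol q)}{C_0(s,b)}\ge1+\frac{\omega\Phi(\boldsymbol w)}{\bar C}-O_n(\omega\Delta+\omega^2).$$
The right side is at least $1/2$ for small $\omega$. Multiplying by (18) and completing the square in $\Delta$ gives
$$J(\boldsymbol q)\ge\bar C+\omega\Phi(\boldsymbol w)+\frac c2\Delta^2-O_n(\omega\Delta+\omega^2)\ge\bar C+\omega\min\Phi-O_n(\omega^2).$$

For the reverse inequality, take $\Delta=0$ and mix a minimizer of $\Phi$ with the uniform law, giving the latter weight $\omega$. The vertex clients then add only $O_n(\omega^3)$ to $V$. Therefore
$$J^*=\bar C+\omega\kappa+\frac{\omega\kappa_3}{2W\alpha(G)}+O_n(\omega^2).\tag{19}$$

Distinct values of $1/\alpha(G)$ differ by at least $1/n^2$. For our choice of $\omega$, a relative error of $1/\mathrm{poly}(n)$ in $J^*$ thus suffices to determine $\alpha(G)$. The instance and the numbers $\bar C,\kappa,\kappa_3,W$ are computable in polynomial time. All their numerators and denominators are polynomially bounded in $n$. This proves strong NP-hardness.

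By Lemma 4, a near-optimal vector also yields such an estimate of $J^*$. Taking $\epsilon=1/\mathrm{poly}(n)$ proves the two remaining statements. ∎

**Remark:** The zero upload times are inessential. By Lemma 1(d), replacing them by $\omega^4$ changes only the error term in (19). The hard instances are also very simple in appearance: every client is a small perturbation of one of three device types.

## 7 Conclusion and Future Work

We determined the approximability of the sampling problem of [1] under its exact round time. The problem has an efficient approximation scheme, and it has no fully polynomial one unless P = NP. Linearizing the round time loses a factor asymptotic to $\frac{1+\sqrt2}{2}K$ in the worst case, and one threshold in the linear coefficients reduces the loss to a constant.

These are worst-case results for the round-count model of [1], and we report no experiments. Algorithm 1 is the practical method, while Algorithm 2 establishes what is possible in polynomial time. We do not claim that the constants in Theorem 2 are sharp. The best power of $1/\epsilon$ in the exponent of Theorem 3, and the complexity for $K=2$ and $K=3$, remain open.
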